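# Looking Back with $\log\log N$ Rotary Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-precision transformers with periodic rotary position embeddings (RoPE) recognize exactly $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$. Anything more, even reading the previous symbol, is possible only up to a bounded length $N$. We determine how many rotary pairs it takes to reach that length. For every regular language outside $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$, the answer at depth $\ell$ is $\Theta(\log\log N+(\log N)/\ell)$, for all depths from a constant to $2^{(\log N)^{1-\varepsilon}}$. In particular, $4\log\log N+4$ periodic pairs suffice to simulate any finite automaton at logarithmic depth and width, in one fixed number format. The range of RoPE can therefore be doubly exponential in its dimension. The construction uses the rounding of the rotations to detect rare positions. The conventional schedule is exponentially less efficient: it needs $(\log N)^{1/2-o(1)}$ pairs, even with $N^{1-\varepsilon}$ layers and unlimited width.

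## 1 Introduction

RoPE tells a transformer where a symbol is by rotating pairs of query and key coordinates (Su et al., 2023). Jerad et al. (2026) give two accounts of what this achieves at fixed precision. Periodic schedules supply modular predicates at all lengths. Non-periodic schedules supply the look-back operator $\mathbf Y$ up to a *certified range*, which can be extended by changing the precision and the score scale. Li et al. (2027) show that the length restriction is unavoidable: at all lengths, no schedule yields a regular language outside $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$.

How far can the bounded range be pushed when the number format is fixed? There is a natural guess. With $n$ rotary pairs, the rounded rotation takes only $2^{O(n)}$ values, so in longer contexts two positions must look alike. Pigeonhole arguments of this kind limit individual attention scores (Du et al., 2026) and suggest that length $N$ requires $\Omega(\log N)$ pairs. The closest construction we know agrees with this guess. Brösamle and Eckstein (2026) recognize regular languages at logarithmic depth and width. Their RoPE variant uses one frequency per bit of the position and $O(\log\log N)$ mantissa bits.

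We show that the guess is correct at constant depth and exponentially too large at logarithmic depth. Four additional pairs square the range, and this is optimal up to the constant four. The schedule that achieves it is *periodic*. Conventional RoPE provably cannot match it, even on the look-back task usually associated with non-periodic rotations. Table 1 summarizes the results.

| Regular language | Best schedule | Conventional schedule |
|---|---|---|
| in $\mathbf{LTL}[\mathbf P]$, e.g. $a\Sigma^*$ | $0$ | $0$ |
| in $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]\setminus\mathbf{LTL}[\mathbf P]$, e.g. $(aa)^*$ | $\Theta(1)$ | $\ge(\log N)^{1/2-o(1)}$ |
| all others, e.g. $\Sigma^*a$, Flip-Flop, Parity | $\Theta(\log\log N)$ | $\ge(\log N)^{1/2-o(1)}$ |

*Table 1: Rotary pairs needed up to length $N$ at fixed precision and depth $\Theta(\log N)$, with unrotated coordinates allowed.*

## 2 Preliminaries

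Logarithms are to base $2$, and $\|x\|$ is the distance from $x$ to the nearest integer. We write $\operatorname{alph}(u)$ for the set of letters of a word $u$.

### 2.1 Linear Temporal Logic

The formula $\mathbf P\psi$ says that $\psi$ held at some earlier position, and $\mathbf Y\psi$ says that it held at the previous one. $\mathbf{LTL}[\mathbf P]$ is generated from symbol tests by Boolean connectives and $\mathbf P$. The class $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ also has the tests $i\equiv r\pmod m$. A string is accepted if the formula holds just after its last symbol.

**Fact 1.** *Let $\mathbb L$ be regular. Call $(p,p',y,z)$ a **round trip** if $p\ne p'$ are states of its minimal automaton, the string $y$ leads from $p$ to $p'$, and $z$ leads from $p'$ to $p$.*

1. *$\mathbb L\notin\mathbf{LTL}[\mathbf P]$ if and only if a round trip exists* (Li and Cotterell, 2025, Theorem 4.1).
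2. *$\mathbb L\notin\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ if and only if, for every $k\ge1$, some round trip has $|y|$ and $|z|$ divisible by $k$* (Jerad et al., 2026, §3.4).

### 2.2 Transformers

**Finite precision.** We fix a finite set $\mathbb F=-\mathbb F\subset\mathbb R\cup\{\pm\infty\}$ and a nondecreasing rounding map $\operatorname{rd}$ onto $\mathbb F$. The map fixes $\mathbb F$ and sends all sufficiently large numbers to $\infty$. We assume that $\mathbb F$ contains $0,\frac12,1,f,2f,C/2,C$ for some finite $f,C>0$ with

$$\operatorname{rd}(e^{-f})=0,\qquad \operatorname{rd}(Cv)\le C/2-2f\quad\text{for all }v\in\mathbb F\cap[-1,\tfrac12).\tag{1}$$

Under rounding to nearest, bfloat16 and float32 qualify with $f=128$ and $C=2^{40}$. So do the multiples of $\frac14$ in $[-32,32]$, with $f=4$ and $C=32$. The set $\mathbb F$ never depends on $N$ or on the language.

**Soft attention.** The input $\mathrm{BOS}\,w\,\mathrm{EOS}$ occupies positions $0,\dots,|w|+1$. A head with scores $S_{ij}\in\mathbb F$ and values $v_j$ computes

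$$e_{ij}=\operatorname{rd}\exp\Big(S_{ij}-\max_{k<i}S_{ik}\Big),\qquad Z_i=\operatorname{rd}\sum_{j<i}e_{ij},\qquad o_i=\operatorname{rd}\sum_{j<i}\operatorname{rd}(e_{ij}/Z_i)\,v_j .$$

This is the once-rounded rule, which is how Li et al. (2027) formalize the model of Li and Cotterell (2025) and Jerad et al. (2026). We set $x/\infty=0$ and skip terms of weight zero. The output is $0$ at position $0$, and also when the maximum score or a value of nonzero weight is infinite.

A layer has any number of heads, followed by a position-wise map. Our lower bounds allow arbitrary position-wise maps, including normalization. Our constructions use affine projections, residual connections and ReLU feedforward networks, without normalization. The **width** is the maximum of the residual dimension, head dimension, number of heads per layer and feedforward size. A transformer **recognizes $\mathbb L$ up to length $N$** if its final state at EOS decides membership whenever $|w|\le N$.

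### 2.3 Rotary Position Embeddings

A **schedule** with $n$ rotary pairs is a list of frequencies $\xi_1,\dots,\xi_n$, shared by all heads and layers. We measure frequencies in turns. At position $i$, the $d$-th pair of each query and key is multiplied by the entrywise rounding of the rotation through $2\pi i\xi_d$. As in Jerad et al. (2026), the remaining coordinates are unrotated. Rational frequencies give their component-periodic RoPE, realized by lookup tables.

The **label** of position $i$ is its tuple of rounded rotation matrices. There are at most $|\mathbb F|^{3n}$ labels.

## 3 A Characterization of the Rotary Cost

Let $\rho_{\mathbb L}(N,\ell)$ be the least $n$ such that some transformer with $n$ rotary pairs and at most $\ell$ layers recognizes $\mathbb L$ up to length $N$. Its width, weights and real frequencies may depend arbitrarily on $N$.

**Theorem 2.** *Fix a regular language $\mathbb L$ and $\varepsilon\in(0,1)$. There is a constant $\ell_0$ such that, for all large $N$ and all $\ell_0\le\ell\le2^{(\log N)^{1-\varepsilon}}$,*

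$$\rho_{\mathbb L}(N,\ell)=\begin{cases}0&\text{if }\mathbb L\in\mathbf{LTL}[\mathbf P],\\ \Theta(1)&\text{if }\mathbb L\in\mathbf{LTL}[\mathbf P,\mathtt{MOD}]\setminus\mathbf{LTL}[\mathbf P],\\ \Theta\big(\log\log N+\frac{\log N}{\ell}\big)&\text{otherwise.}\end{cases}$$

*Periodic schedules attain the upper bounds. The implied constants depend only on $\mathbb L$, $\mathbb F$ and $\varepsilon$.*

At logarithmic depth, the boundary $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ thus survives any $o(\log\log N)$ pairs, while $O(\log\log N)$ pairs give every regular language. We explain the two directions below. Full proofs are in Appendices A and B.

### 3.1 From Rounded Rotations to Automata

The construction starts by making some labels very rare. Let

$$J=\{x\in\mathbb R/\mathbb Z:\operatorname{rd}(\sin2\pi x)\ge\tfrac12\}.$$

Rounding is monotone, so $J$ is an arc with $[\frac1{12},\frac5{12}]\subseteq J\subseteq(0,\frac12)$. A head anchored at BOS can test whether $i\xi\in J$. The test is coarse, but it has a sharp boundary, and two nearby phases rarely fall on opposite sides of it. Along a residue class that is already detectable, we can hold two phases at a tiny constant distance from each other.

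**Lemma 3 (Squaring a modulus).** *For integers $Q\ge4$ and $1\le q\le Q$, there are rationals $\xi,\xi'$ such that, for every $i\equiv1\pmod Q$,*

$$i\equiv1\pmod{Qq}\iff i\xi\notin J\ \text{ and }\ i\xi'\in J .$$

Iterating this lemma gives doubly exponential moduli. The gaps between them are too large for attention to bridge, so we fill the gaps with products of Fermat numbers.

**Lemma 4 (Marks at every scale).** *There are integers $M_0=1,M_1,M_2,\dots$, all coprime to $7$, with $4^e\le M_e<\frac43\,4^e$ and the following property. For every $k\ge0$ there are $4k+1$ rational frequencies such that each predicate $i\equiv1\pmod{M_e}$ with $e<2^{k+1}$ is a conjunction of tests $i\xi\in J$ and $i\xi\notin J$ on these frequencies.*

The marks cut the input into a tree of intervals of bounded degree. Going down the tree, attention gives each position a unique address in the unrotated coordinates. Going back up, it composes automaton transitions, as in the logarithmic-depth simulations of Liu et al. (2023) and Merrill and Sabharwal (2025).

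**Theorem 5.** *Let $\mathcal A$ be a deterministic finite automaton over $\Sigma\cup\{\mathrm{EOS}\}$, and let $N\ge2$ and $b\ge1$ be integers. There is a periodic RoPE transformer with*

$$n\le4\log\log N+3b+1\quad\text{and}\quad\ell=O\Big(1+\frac{\log N}{b}\Big)$$

*that outputs, at every position $1\le i\le N+1$, the state of $\mathcal A$ after reading positions $1,\dots,i$. For $b=1$ its width is $O_{\mathcal A}(\log N)$.*

A finite automaton can track the truth of any past temporal formula. Theorem 5 therefore extends the bounded simulation of $\mathbf{LTL}[\mathbf P,\mathbf Y]$ by Jerad et al. (2026) to all regular properties, without changing $\mathbb F$.

### 3.2 From Few Labels to Errors

A fixed-precision layer counts only up to a constant $T=T(\mathbb F)$. Once $T\ell$ consecutive stretches of the input have introduced nothing new, $\ell$ layers ignore a further stretch of the same kind. When there are few labels, such stretches cannot be avoided.

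**Theorem 6.** *For every regular $\mathbb L\notin\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ there is an integer $c$ with the following property. If an $\ell$-layer transformer of any width, with at most $m$ labels, recognizes $\mathbb L$ up to length $N$, then*

$$N<c\binom{cm+2T\ell}{2T\ell}.$$

*With $n$ rotary pairs, this gives $\log N=O((n+1)\ell)$ and $\log N\le2^{O(n+1)}\log(2\ell)$.*

**Sharp boundaries are necessary.** Say that a transformer has **tolerance** $\tau$ if it stays correct whenever each phase $i\xi_d$ is moved by at most $\tau$ before rounding.

**Proposition 7.** *If a transformer recognizes a regular $\mathbb L\notin\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ up to length $N$ with tolerance $\tau\in(0,1)$, then $N\le(c\ell/\tau)^{n+1}$ for some $c=c(\mathbb L,\mathbb F)$.*

For polylogarithmic $\ell$ and $1/\tau$, this forces $\Omega(\log N/\log\log N)$ pairs. Any construction that matches Theorem 5 at logarithmic depth must therefore depend on precisely where the rounding boundaries lie.

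## 4 A Quantitative Account of Conventional RoPE

The **conventional schedule** with base $\beta$ has $2\pi\xi_d=\beta^{-(d-1)/n}$ for $1\le d\le n$. For algebraic $\beta$, Li et al. (2027) show that it adds no regular language at all lengths. They also show that $(ab)^*$ needs $\Omega(\log N)$ bits of precision when the depth, the dimension and a list of rational angular frequencies are fixed. We fix the precision and let the schedule, depth and width grow.

**Theorem 8.** *Fix an integer $\beta\ge2$ and a regular $\mathbb L\notin\mathbf{LTL}[\mathbf P]$. If an $\ell$-layer transformer of any width, with $n\ge1$ conventional pairs, recognizes $\mathbb L$ up to length $N$, then*

$$N\le\ell\cdot2^{O(n^2\log^2(2n))}.$$

*In particular, $\ell\le N^{1-\varepsilon}$ implies $n=\Omega(\sqrt{\log N}/\log\log N)$.*

The conventional phases mix too well to produce very rare labels. Apart from $O(n)$ exceptional positions, every label recurs within $2^{O(n^2\log^2(2n))}$ steps. Appendix C derives this from a transcendence measure for $\pi$.

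## 5 Discussion

**Two uses of depth.** Jerad et al. (2026) ask how the role of depth differs between their two regimes. Measured by range, the difference is exponential. For a fixed conventional schedule, the look-back range grows at most linearly in $\ell$. For the best periodic schedule with $n$ pairs, it is $2^{\Theta(n\ell)}$ as long as $\ell_0\le\ell\le2^{cn}$, where $c>0$ is a small constant.

**Limitations.** The construction has periods polynomial in $N$ and assumes that phases are reduced exactly before rounding. For growing $b$, it uses large feedforward tables. The lower bounds rely on once-rounded sums, since rounding after every addition allows look-back without any encoding (see Li et al., 2027). They are also asymptotic, and $T$ is very large for standard floating-point formats. We do not know whether the exponent $1/2$ in Theorem 8 is optimal. We make no claim about what training finds.

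**Architectural implications.** Our schedule for $b=1$ has only polylogarithmically many labels, yet the model identifies all $N$ positions. Collisions between rotations therefore do not by themselves bound the context of a deep model. Layers and unrotated coordinates can replace all but $\Theta(\log\log N)$ rotary pairs, provided the schedule is designed together with the number format.

## A Proofs: The Periodic Construction

### A.1 The Schedule

*Proof of Lemma 3.* Both $J$ and its complement are arcs longer than $1/Q$. Hence

$$I=\{x:x\notin J,\ x+1/Q\in J\}$$

is a half-open arc of length $1/Q$. It contains a point $\xi=\frac1{Qq}+\frac aQ$ with $a\in\mathbb Z$. Put $\xi'=\xi+1/Q$.

For $i=1+Qk$, we have $i\xi\equiv\xi+k/q$ and $i\xi'\equiv i\xi+1/Q$ modulo $1$. The test therefore succeeds exactly when $\xi+k/q\in I$. This holds if $q\mid k$. Otherwise $\|k/q\|\ge1/q\ge1/Q$, whereas any two points of $I$ are at distance less than $1/Q$. ∎

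*Proof of Lemma 4.* Let $Q_j=4^{2^j}$. Write $e\ge1$ in binary as $e=2^j+\sum_{t\in S}2^t$ with $S\subseteq\{0,\dots,j-1\}$, and set

$$M_e=Q_j\prod_{t\in S}(Q_t+1).$$

Then $1\le M_e/4^e<\prod_{t\ge0}(1+4^{-2^t})=\frac43$. Powers of $4$ are $1$, $2$ or $4$ modulo $7$, so $7\nmid M_e$.

Let $D_j$ be the predicate $i\equiv1\pmod{Q_j}$, and let $G_t$ be $i\equiv1\pmod{Q_{t+1}(Q_t+1)}$.

- $D_0$ is the test $i/4\in J$.
- $D_{j+1}$ is the conjunction of $D_j$ and two tests, by Lemma 3 with $Q=q=Q_j$.
- $G_t$ is the conjunction of $D_{t+1}$ and two tests, by Lemma 3 with $Q=Q_{t+1}$ and $q=Q_t+1$.

Thus $4k+1$ frequencies give $D_0,\dots,D_k$ and $G_0,\dots,G_{k-1}$. The Fermat numbers $Q_t+1$ are odd and pairwise coprime, and $Q_{t+1}\mid Q_j$ for $t<j$. So $i\equiv1\pmod{M_e}$ is equivalent to $D_j\wedge\bigwedge_{t\in S}G_t$. For $e=0$, use the empty conjunction. ∎

The **phase bits** of a frequency $\xi$ at position $i$ are the four truth values of

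$$\pm\operatorname{rd}(\cos2\pi i\xi)\ge\tfrac12,\qquad\pm\operatorname{rd}(\sin2\pi i\xi)\ge\tfrac12 .$$

**Lemma 9.** *For $M\ge2$, the phase bits of the frequencies $2^t/M$ with $0\le t<\lceil\log M\rceil$ determine $i\bmod M$.*

*Proof.* The four bits test membership in arcs centered at the multiples of $\frac14$. Each arc contains every point within $\frac16$ of its center and no point at distance $\frac14$ or more. A phase therefore lies either in two arcs, and so strictly between their centers, or in one arc, and so within $\frac1{12}$ of its center. Hence phases with equal bits are at distance less than $\frac14$.

Suppose $i\not\equiv j\pmod M$ have equal bits for all these frequencies. With $x=(i-j)/M$, we have $\|2^tx\|<\frac14$ for every $t$ in the range. By induction, $\|2^tx\|=2^t\|x\|\ge2^t/M$. For the last $t$ this is at least $\frac12$, a contradiction. ∎

### A.2 Exact Transformer Operations

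We store every computed bit, and its complement, in fresh coordinates. At BOS all these coordinates are $0$, and a separate flag $\mathsf{bos}$ is $1$.

The complement of a bit $x$ is $\operatorname{ReLU}(1-\mathsf{bos}-x)$. The conjunction of bits with complements $\bar x_1,\dots,\bar x_k$ is $\operatorname{ReLU}(1-\mathsf{bos}-\sum_t\bar x_t)$. Both are exact in any order of rounded addition: one subtracted $1$ gives $0$, and by monotonicity further ones cannot increase the result. Any function of $k$ bits is a sum of at most $2^k$ mutually exclusive conjunctions, so it is also computed exactly.

The next operation is a variant of the constant-precision equality test of Li et al. (2024).

**Lemma 10 (Lookup).** *Suppose each position $j\ge1$ stores bit strings $\mathbf x(j),\mathbf y(j)$ of equal length and a payload $\mathbf z(j)$. Call $j$ a match for $i$ if $1\le j<i$ and $\mathbf y(j)=\mathbf x(i)$. Using only unrotated coordinates, one head reports whether $i$ has a match. It returns $\mathbf z(j)$ if $j$ is the only match, and the zero payload if there is none.*

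*Proof.* Use the query $(\mathbf x,\bar{\mathbf x},1)$, the key $(-2f\bar{\mathbf y},-2f\mathbf y,-f\,\mathsf{bos})$ and the value $(\mathsf{bos},\mathbf z)$. A match scores $0$ and BOS scores $-f$. Every other score is a rounded sum of nonpositive terms, one of which is $-2f$, so it is at most $-2f$.

By (1), BOS receives weight $1$ if there is no match and weight $0$ otherwise. A unique match receives weight $1$, and all other positions then receive weight $0$. ∎

To read the rotations, we use the BOS anchor of Jerad et al. (2026).

**Lemma 11.** *All phase bits of a schedule can be computed in $O(1)$ layers with $O(n)$ heads.*

*Proof.* Let $v$ be the rounded cosine or sine of one pair at position $i$, and let $\sigma=\pm1$. In that pair, use the query $(\sigma C,0)$. The key is the corresponding unit vector at BOS, whose rotation is the identity, and zero elsewhere. In one unrotated coordinate, use the query $1$, with key $-C/2$ at BOS and $-f$ elsewhere. All other query coordinates are zero, and the value is $\mathsf{bos}$.

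Every position other than BOS scores $-f$. The score of BOS is $\operatorname{rd}(\operatorname{rd}(\sigma Cv)-C/2)$. It lies in $[0,C/2]$ if $\sigma v\ge\frac12$, and by (1) it is at most $-2f$ otherwise. For $i\ge2$, the output is therefore the desired bit.

Position $1$ is the only position $i\ge1$ with no match in a lookup on empty strings. We detect it in this way and hard-wire its bits. ∎

### A.3 Simulating an Automaton

*Proof of Theorem 5.* Let $B=7^b$, let $E$ be the least integer with $4^{bE}\ge N+1$, and put $m_e=M_{be}$ for $0\le e\le E$. Then

$$m_0=1,\qquad m_E\ge N+1,\qquad m_{e+1}<\tfrac43\,4^bm_e\le Bm_e,\qquad\gcd(m_e,B)=1 .$$

For $e<E$, call $i$ an **$e$-mark** if $i\equiv1\pmod{m_e}$. The **tag** of $i$ is $i\bmod B$, stored one-hot.

We have $b(E-1)<\log N$. So Lemma 4 with $k=\lfloor\log\log N\rfloor$ provides all the marks, and Lemma 9 provides the tags with at most $3b$ further frequencies. This gives the stated bound on $n$. By Lemma 11, marks and tags are computed in $O(1)$ layers.

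*Blocks.* The only $E$-block is $\{1,\dots,N+1\}$. For $e<E$, the $e$-blocks arise by cutting every $(e+1)$-block immediately after each $e$-mark. An $e$-block has at most $m_e$ positions. In particular, $0$-blocks are singletons.

Two distinct $e$-marks in one $(e+1)$-block differ by $tm_e$ with $0<t<B$. Since $m_e$ is coprime to $B$, their tags differ.

*Addresses.* Let $A_e(i)$ be the set of tags of the $e$-marks that precede $i$ in its $(e+1)$-block. Because those tags are distinct, two positions of an $(e+1)$-block share an $e$-block exactly when they have the same $A_e$. By downward induction, the address

$$\mathbf a_e(i)=(A_{E-1}(i),\dots,A_e(i))$$

identifies the $e$-block of $i$. Here $\mathbf a_E$ is empty.

Given $\mathbf a_{e+1}$, we compute $A_e$ with $B$ parallel lookups. The lookup for tag $t$ compares

$$\mathbf x(i)=(\mathbf a_{e+1}(i),1,1)\quad\text{with}\quad\mathbf y(j)=\big(\mathbf a_{e+1}(j),\,[j\text{ is an }e\text{-mark}],\,[j\text{ has tag }t]\big).\tag{2}$$

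It has at most one match, and it has one exactly when $t\in A_e(i)$.

*Transitions.* Let $h_e(i)$ be the map on the states of $\mathcal A$ induced by the symbols from the start of the $e$-block of $i$ through position $i$. The embedding provides $h_0(i)$.

Let $j_1<\dots<j_r$ be the $e$-marks that precede $i$ in its $(e+1)$-block. They are the last positions of the earlier $e$-blocks in that block. Composing from left to right,

$$h_{e+1}(i)=h_e(j_1)\cdots h_e(j_r)\,h_e(i).$$

Repeat the lookups (2) with payload $(A_e(j),h_e(j))$. Since $|A_e(j_u)|=u-1$, the results determine both the factors and their order. A feedforward network computes the product. Finally, applying $h_E(i)$ to the initial state gives the required output.

*Size.* Each of the two passes takes $O(1)$ layers per level, so the depth is $O(E)=O(1+(\log N)/b)$. For $b=1$, each mark costs one conjunction, and each level adds $O_{\mathcal A}(1)$ coordinates and feedforward units. Addresses have at most $7E$ bits. The width is therefore $O_{\mathcal A}(\log N)$. ∎

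## B Proofs: Lower Bounds for Every Schedule

### B.1 Stretches That a Transformer Ignores

The **type** of a position at a layer is the pair of its state and its label. Scores and values depend only on types. We may therefore run a transformer on any word of (symbol, label) pairs, whether or not the labels come from consecutive positions.

Fix an integer $T\ge1$ such that $T$ times the least positive element of $\mathbb F$ rounds to $\infty$. The new state at position $i$ then depends only on the type of $i$ and on the number of earlier positions of each type, capped at $T$ (Li et al., 2027, Lemma 5.1). To see this, note that the set of earlier types determines the maximum score and hence each $e_{ij}$. If a type with $e_{ij}>0$ occurs at least $T$ times, then $Z_i=\infty$ and the output is $0$. Otherwise the capped counts are exact for all contributing types.

The factorization in the next lemma comes from the theory of piecewise testable languages (Simon, 1975).

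**Lemma 12 (Deletion).** *Let $X=u_0u_1\cdots u_{T\ell}$, $v$ and $V$ be labeled words with*

$$\operatorname{alph}(u_1)\supseteq\dots\supseteq\operatorname{alph}(u_{T\ell})\supseteq\operatorname{alph}(v).$$

*An $\ell$-layer transformer computes the same final states on the suffix $V$ of $XvV$ and of $XV$.*

*Proof.* We prove the statement for words of types by induction on $\ell$. The case $\ell=0$ is trivial.

Every letter of $u_T$ occurs at least $T$ times in $u_0\cdots u_T$. Further occurrences of these letters leave the capped counts unchanged. The first layer therefore acts on $u_{T+1}\cdots u_{T\ell}v$ by a letter-to-letter map $g$, and it acts identically on the two copies of $V$. Its outputs are

$$u_0'\,g(u_{T+1})\cdots g(u_{T\ell})\,g(v)\,V'$$

and the same word without $g(v)$. The map $g$ preserves the inclusions, so the induction hypothesis applies to the remaining $\ell-1$ layers. ∎

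The following is an Erdős–Szekeres type recursion. The same binomial coefficient governs the depth of piecewise testable automata (Masopust and Thomazo, 2015).

**Lemma 13.** *Every sequence of $\binom{m+K-1}{m}$ nonempty subsets of an $m$-element set contains $K$ adjacent nonempty intervals whose unions satisfy $U_1\supseteq\dots\supseteq U_K$.*

*Proof.* The cases $m=1$ and $K=1$ are immediate. Otherwise split the sequence into its first $\binom{m+K-2}{m-1}$ and last $\binom{m+K-2}{m}$ terms. If the first part omits an element, apply induction on $m$ to it.

If it omits none, induction on $K$ gives $K-1$ intervals in the second part. Take everything before them as the first interval. Its union is the whole set. ∎

### B.2 Two Strings with the Same Verdict

*Proof of Theorem 6.* Let $k$ be the factorial of the number of states of the minimal automaton. By Fact 1, there is a round trip $(p,p',y,z)$ with lengths divisible by $k$. The length of a shortest cycle through $p$ divides $k$, so some string of length $k$ loops at $p$.

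Pad $y$ on the left and $z$ on the right with copies of this loop, so that $|y|=|z|=\mu$. Let $x$ be a loop at $p$ of length $\mu$. Choose a string $r$ that leads from the initial state to $p$, and a string $s$ accepted from exactly one of $p,p'$.

Divide the positions after $|r|$ into **slots** of length $2\mu$. To each slot assign the set

$$\{(h,\lambda):1\le h\le2\mu,\ \lambda\text{ is the label of its }h\text{-th position}\}.$$

These are nonempty subsets of a set of size $2\mu m$. Put $K=T\ell$. By Lemma 13, the first $G=\binom{2\mu m+2K}{2K}$ slots contain adjacent intervals $I_1,\dots,I_{2K+1}$ with unions $U_1\supseteq\dots\supseteq U_{2K+1}$.

Form a string $w$ by writing $r$ and then filling all slots before $I_{2K+1}$. Slots in $I_2,I_4,\dots,I_{2K}$ receive $yz$, and all others receive $xx$. Both fillings loop at $p$, so $w$ leads to $p$. Hence exactly one of $wxs$ and $wys$ belongs to $\mathbb L$.

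For a string $u$ of length $2\mu$, let $U[u]$ be obtained from $U$ by replacing each index $h$ with the $h$-th symbol of $u$. The labeled factor of $w$ on $I_{2t-1}\cup I_{2t}$ has letter set

$$U_{2t-1}[xx]\cup U_{2t}[yz].$$

These $K$ sets decrease with $t$. The last one contains $U_{2K+1}[xx]\cup U_{2K+1}[yz]$, and hence all labeled letters of the $x$ or $y$ that follows $w$.

Since $|x|=|y|$, the suffix $s\,\mathrm{EOS}$ has the same labels in both inputs. Lemma 12 lets us delete this $x$ or $y$, after which the two labeled words coincide. The transformer therefore gives both strings the same verdict, and

$$N<|r|+|s|+2\mu G.\tag{3}$$

This proves the first claim with $c=|r|+|s|+2\mu$. The other two follow from $m\le|\mathbb F|^{3n}$ and $\binom{a+a'}{a}\le\min\{(a+1)^{a'},(a'+1)^a\}$. ∎

*Proof of Proposition 7.* Keep the notation above and let $\Lambda=|r|+|s|+1+2\mu(2K+1)=O(\ell)$. By Dirichlet's simultaneous approximation theorem, some integer $1\le q\le\lceil\Lambda/\tau\rceil^n$ has $\|q\xi_d\|\le\tau/\Lambda$ for all $d$.

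Replace each $\xi_d$ by the nearest multiple of $1/q$. At positions up to $\Lambda q$, this moves every phase by at most $\tau$. The labels now have period $q$, so all intervals of $q$ slots have the same union. The argument for (3) applies with $G=(2K+1)q$ and uses only positions up to $\Lambda q$. Hence $N<\Lambda q\le(c\ell/\tau)^{n+1}$. ∎

### B.3 Completing the Characterization

*Proof of Theorem 2.* Lemma 10 evaluates $\mathbf P$, and Lemmas 9 and 11 evaluate each modular predicate. So every language in $\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$ is recognized over our fixed $\mathbb F$ with $O(1)$ layers and pairs. A language in $\mathbf{LTL}[\mathbf P]$ needs no pairs.

Suppose $\mathbb L\notin\mathbf{LTL}[\mathbf P]$ and $n=0$. Take any round trip, with $r$ and $s$ as above. All labels are equal, so Lemma 12 gives $r(yz)^{T\ell}s$ and $r(yz)^{T\ell}ys$ the same verdict. Thus $N=O(\ell)$, which is impossible in the stated range for large $N$.

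Finally, let $\mathbb L\notin\mathbf{LTL}[\mathbf P,\mathtt{MOD}]$. Theorem 6 gives $n+1=\Omega((\log N)/\ell)$. Since $\log(2\ell)\le2(\log N)^{1-\varepsilon}$, it also gives $n=\Omega(\log\log N)$.

For the upper bound, write the depth bound of Theorem 5 as $c_0(1+(\log N)/b)$. If $\ell\ge2c_0$, the choice $b=\lceil2c_0(\log N)/\ell\rceil$ uses at most $\ell$ layers and $O(\log\log N+(\log N)/\ell)$ pairs. ∎

## C Proofs: Conventional RoPE

Write $\beta=a^g$, where the integer $a\ge2$ is not a perfect power. Then $X^n-a$ is irreducible over $\mathbb Q$, so $\gamma=a^{1/n}$ has degree $n$. Put

$$\alpha=(\alpha_0,\dots,\alpha_{n-1}),\qquad\alpha_t=\frac{\gamma^t}{2\pi\beta}.$$

We use the following transcendence measure, in which $\ln$ is the natural logarithm.

**Fact 14** (Nesterenko and Waldschmidt, 1996, Theorem 2). *Let $P\in\mathbb Z[X]$ be nonzero and of degree at most $d$. Suppose the absolute values of its coefficients sum to at most $L$, where $L\ge3$. Then*

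$$|P(\pi)|\ge\exp\{-2\cdot10^6\,d\,(\ln L+d\ln d)(1+\ln d)\}.$$

**Lemma 15.** *Fix an integer $\mu\ge1$ and $\delta\in(0,1)$. There is an integer $R=2^{O(n^2\log^2(2n))}$ such that, for every $x\in(\mathbb R/\mathbb Z)^n$, the points $x+u\mu\alpha$ with $0\le u<R$ meet every product of open arcs of length at least $\delta$.*

*Proof.* We follow the standard kernel proof of the quantitative Kronecker theorem (see Gonek and Montgomery, 2016). By translation, it suffices to treat the box $\{x:\|x_t\|<\delta/2\text{ for all }t\}$.

Choose an integer $H=O_\delta(n^2)$ with $\cos^{2H}(\pi\delta/2)<\frac12(2H+1)^{-n}$, and expand

$$\varphi(x)=\prod_t\cos^{2H}(\pi x_t)=\sum_{k\in\mathbb Z^n,\ |k|_\infty\le H}c_k\,e^{2\pi\mathrm i\,k\cdot x}.$$

The coefficients are nonnegative and sum to $1$. The largest is $c_0$, so $c_0\ge(2H+1)^{-n}$.

Let $\eta$ be the minimum of $\|\mu k\cdot\alpha\|$ over the nonzero $k$ in the sum. Summing geometric series gives

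$$\frac1R\sum_{u<R}\varphi(x+u\mu\alpha)\ge c_0-\frac1{2R\eta}.$$

For $R=\lceil(2H+1)^n/\eta\rceil$, the right side is at least $\frac12(2H+1)^{-n}$. This exceeds every value of $\varphi$ outside the box, so one of the points lies inside it.

It remains to bound $\eta$ from below. Fix $k\ne0$ in the sum. The algebraic integer $\zeta=\mu\sum_tk_t\gamma^t$ is nonzero, because $\gamma$ has degree $n$. Let $h$ be an integer nearest to $\zeta/(2\pi\beta)=\mu k\cdot\alpha$, and define

$$P(X)=\prod_\sigma\big(2\beta hX-\sigma(\zeta)\big),$$

where $\sigma$ ranges over the $n$ complex embeddings of $\mathbb Q(\gamma)$. This polynomial has integer coefficients, degree at most $n$, and a nonzero constant term.

We have $|\sigma(\zeta)|\le\mu nHa$ and $|h|=O(n^3)$. So there is $Y=O(n^3)$, with $Y\ge3$, such that $2\pi\beta|h|+|\sigma(\zeta)|\le Y$ for every $\sigma$. The absolute values of the coefficients of $P$ then sum to at most $Y^n$. Separating the factor of the identity embedding gives

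$$|P(\pi)|\le2\pi\beta\,\|\mu k\cdot\alpha\|\,Y^{n-1}.$$

Fact 14 with $d=n$ and $L=Y^n$ now gives $\eta\ge2^{-O(n^2\log^2(2n))}$. ∎

*Proof of Theorem 8.* We have $\xi_d=\gamma^{g(n-d+1)}/(2\pi\beta)$. Dividing the exponent by $n$ with remainder shows that $\xi_d=a^j\alpha_t$ for some $0\le j\le g$ and $0\le t<n$.

*Cells.* Rounding is monotone and $\mathbb F$ is finite. So there is a finite set $W\subset\mathbb R/\mathbb Z$, with $|W|\ge2$, such that the rounded rotations through $2\pi a^jx$, for $0\le j\le g$, are constant on each arc of its complement. The set $W$ does not depend on $n$.

Call a product of $n$ such arcs a **cell**. If $i\alpha$ lies in a cell, that cell determines the label of $i$. Otherwise call $i$ **exceptional**. Each $\alpha_t$ is irrational, so at most $n|W|$ positions are exceptional.

*Rounds.* Take a round trip $(p,p',y,z)$, with $r$ and $s$ as in Appendix B.2. Let $\delta$ be the minimum of $1/((|s|+1)|W|)$ and the lengths of the arcs of the complement of $W$. Obtain $R$ from Lemma 15 with $\mu=|yz|$.

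In the infinite string $r\,yz\,yz\cdots$, divide the part after $r$ into **rounds** $(yz)^R$. Among the first $(n|W|+1)(T\ell+1)$ rounds, some $T\ell+1$ consecutive ones contain no exceptional position.

Within each of these rounds, every residue class modulo $\mu$ visits every cell, by Lemma 15. The rounds therefore have the same set of labeled letters, namely all pairs of a symbol of $yz$ and the label of a cell.

*Matching the suffixes.* In coordinate $t$, the set $\bigcup_{h=1}^{|s|+1}(W-h\alpha_t)$ has at most $(|s|+1)|W|$ points. Its complement contains an open arc of length at least $\delta$. Let $\Omega$ be the product of these arcs.

By Lemma 15, the last of the chosen rounds contains positions

$$i\equiv|r|\pmod\mu,\qquad i'\equiv|r|+|y|\pmod\mu$$

with $i\alpha,i'\alpha\in\Omega$. For $1\le h\le|s|+1$, the points $(i+h)\alpha$ and $(i'+h)\alpha$ lie in the same cell. So the positions $i+h$ and $i'+h$ have equal labels.

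*The error.* The prefixes of lengths $i$ and $i'$ lead to $p$ and $p'$. Append $s$ to each. Exactly one of the resulting strings belongs to $\mathbb L$.

Their labeled inputs have the forms $XvV$ and $Xv'V$. Here $X$ ends with the first $T\ell$ chosen rounds, $v$ and $v'$ are prefixes of the last chosen round, and $V$ is the common labeled suffix $s\,\mathrm{EOS}$. Lemma 12 gives both inputs the same verdict. Hence

$$N<|r|+|s|+\mu R\,(n|W|+1)(T\ell+1)\le\ell\cdot2^{O(n^2\log^2(2n))}.$$

If $\ell\le N^{1-\varepsilon}$, this forces $n\log(2n)=\Omega(\sqrt{\log N})$, which gives the stated bound on $n$. ∎
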